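# High-Order Leader-Follower Tracking Control from the Sign of One Relative Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for high-order multi-agent systems normally rely on real-valued measurements, even when only the first state of an agent is sensed. We consider followers that exchange no messages and observe one bit per sample, the sign of a weighted sum of relative first states. The agents share lower-triangular dynamics of known order with unknown, globally Lipschitz nonlinearities. The directed graph is unknown and contains a fixed spanning tree rooted at the leader. The leader's input, or a derivative of it of known order, has an unknown bound. We construct an explicit controller that achieves global asymptotic tracking of all states when the sampling periods shrink on a prescribed schedule and are asymptotically proportional to one another. With constant periods, it achieves practical tracking, globally for integrator chains and semiglobally for nonlinear agents. The ultimate errors have the best order in the sampling period that is attainable even with exact samples of all states.

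## 1 Introduction

Leader-follower tracking is a basic coordination task for multi-agent systems (MASs), and its difficulty depends strongly on what a follower can observe. For high-order agents, a follower must align many states with those of a leader that it may never sense directly.

Yan, Yang and Fang [1] studied this problem when only first states are measured and the leader's input has a bounded derivative. They proved asymptotic tracking for integrator chains and for lower-triangular Lipschitz agents on undirected graphs. Their followers measure their own first states and exchange several real signals, and the leader's neighbors receive its input. Their gain conditions involve the graph spectrum. Their nonlinear theorem also needs known nonlinearities, whose Lipschitz constants must be less than one (see Section 5).

Other work removes several of these requirements. The distributed differentiators of [2,3] recover the leader's state in finite time from one communicated real scalar. They assume an undirected graph and a known input bound, and their gains depend on the graph. The adaptive protocols of [4] track a driven leader with linear agents and no communication, using real-valued relative outputs. The graph-independent, communication-free protocol of [5] also uses such outputs, and treats minimum-phase linear agents of relative degree one.

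All these designs need the magnitude of a measured signal. We show that its sign is enough, and make two contributions.

First, for integrator chains on a leader-rooted digraph, we give an algorithm that uses one bit per sample. Suppose the $n$th derivative of the leader's first state is bounded. With constant sampling periods of order $\tau$, the ultimate error in state $m$ is then $O(\tau^{n+1-m})$ from every initial condition (Theorem 1). No controller with the same sampling instants has a better worst-case order (Theorem 2).

Second, by shrinking the periods and adding a local reset rule, we obtain global asymptotic tracking for the entire Lipschitz class of [1] (Theorem 3). The controller knows neither the nonlinearities nor the graph, and it needs no bound on either or on the leader's input. It is time-varying, but the followers' clocks need not be synchronized. To our knowledge, tracking an unknown-input leader from this measurement has not been established for agents of order three or more, even linear ones.

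Two further lines of research are relevant. 1) *Binary sensing.* Sign protocols are known for first-order agents [6,7] and for formations of passive agents [8]. Observability of a single linear system from the sign of its output is studied in [9]. 2) *One-bit communication.* One bit per transmission suffices for average consensus [10]. It also suffices for practical output consensus of uncertain high-order agents on undirected graphs [11], which is the closest one-bit result. There the sender has a real-valued measurement and runs a dynamic encoder. Our bit comes from a comparator with a fixed threshold.

Our construction borrows several known ideas. Enlarging a step while a sign persists is the principle of adaptive delta modulation [12] and is related to zooming quantizers [13]. Weighted maximum norms are classical in asynchronous iterations [14]. Dominating triangular nonlinearities by scaling is standard [15], and our treatment of large signals is in the spirit of homogeneous approximation at infinity [16]. The orders $\tau^{n+1-m}$ are familiar from sampled higher-order sliding modes [17].

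Section 2 fixes the notation. Sections 3 and 4 treat linear and nonlinear agents, Section 5 works through an example, and Section 6 concludes.

## 2 Notation

The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. Logarithms are natural.

The leader is node $0$ and the followers are nodes $1,\dots,N$. The weight $a_{ij}(t)\ge0$ describes the contribution of agent $j\in\{0,\dots,N\}$ to the sensor of follower $i$, with $a_{ii}=0$.

**Assumption 1.** There are constants $0<\underline a\le\bar a$ and a fixed directed spanning tree rooted at node $0$ such that, at all times, every weight is at most $\bar a$, and $a_{ij}(t)\ge\underline a$ whenever $j$ is the parent of $i$.

The followers know neither the tree nor the constants. Edges outside the tree may appear and disappear arbitrarily. For constant weights, Assumption 1 says only that every follower can be reached from the leader.

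## 3 Sign-Based Tracking with Linear High-Order Dynamics

This section states the problem, presents the algorithm and analyzes it for integrator chains.

### 3.1 Problem Formulation

Let agent $i=0,\dots,N$ have order $l\ge2$ and obey
$$
\dot x_{i,m}=x_{i,m+1}\quad(m<l),\qquad \dot x_{i,l}=u_i. \tag{1}
$$

**Assumption 2.** For a known integer $q\ge0$ and an unknown $w$, we have $|u_0^{(q)}|\le w$ almost everywhere. If $q\ge1$, then $u_0^{(q-1)}$ is locally absolutely continuous.

The assumption of [1] falls under $q=1$. Put $n=l+q$, $v_i=u_i^{(q)}$, and $x_{i,l+j}=u_i^{(j-1)}$ for $1\le j\le q$. Each follower chooses $v_i$ and produces $u_i$ through $q$ integrators. The tracking errors are $e_{i,m}=x_{i,m}-x_{0,m}$ for $1\le m\le n$, and we collect them in $e_i\in\mathbb R^n$.

Follower $i$ is switched on at an arbitrary time $t_{i,0}\ge0$, before which $v_i=0$. It has an instantaneous sampling period $\tau_i(t)$, and its sampling instants $t_{i,k}$ are defined by
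$$
\theta_i(t)=\int_{t_{i,0}}^t\frac{ds}{\tau_i(s)},\qquad \theta_i(t_{i,k})=k,\quad k=0,1,\dots \tag{2}
$$

**Assumption 3.** Each $\tau_i:[0,\infty)\to(0,1]$ is continuously differentiable, and $\tau_i(t)/\tau_1(t)\to c_i\in(0,\infty)$.

The signal at the sensor is
$$
y_i=\sum_{j=0}^N a_{ij}(t)\,(x_{i,1}-x_{j,1}).
$$
At $t_{i,k}$, follower $i$ receives only a bit $\sigma_i(k)\in\{-1,1\}$ satisfying
$$
\sigma_i(k)=\operatorname{sgn}y_i(t_{i,k})\quad\text{whenever}\quad |y_i(t_{i,k})|>\beta\,\tau_i(t_{i,k})^n. \tag{3}
$$
Here $\beta\ge0$ is unknown, and $\beta=0$ describes an ideal comparator. Our results hold for every choice of the bits that (3) leaves undetermined.

We call a constant *structural* if it depends only on $n,w,\beta,N,\underline a,\bar a$, the tree, and $c_1,\dots,c_N$.

### 3.2 The Proposed Algorithm

We regard the signals of follower $i$ as functions of either $t$ or $\theta_i$. Primes, and the derivatives $p_i^{(m)}$, refer to $\theta_i$. The controller is
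$$
v_i=p_i^{(n)}+\kappa(z_i),\qquad 
\kappa(z)=-\sum_{m=1}^n\binom n{m-1}\Phi_{n+1-m}(z_m), \tag{4}
$$
where
$$
\Phi_j(s)=\frac{s}{[\log(3+|s|)]^{3j}}.
$$
It combines a probing displacement $p_i\in\mathbb R$ with feedback from an observer state $z_i\in\mathbb R^n$.

The displacement is generated from the bits. Set $r_i(0)=1$. For $k\ge1$, set $r_i(k)=r_i(k-1)+1$ if $\sigma_i(k)=\sigma_i(k-1)$, and $r_i(k)=1$ otherwise. Starting from $p_i(0)=0$, let
$$
p_i(\theta)=p_i(k)-\sigma_i(k)\,g(r_i(k))\,\psi(\theta-k),\qquad k\le\theta\le k+1, \tag{5}
$$
where
$$
g(r)=\exp(\sqrt r),\qquad 
\psi(s)=\frac{\int_0^s\zeta^{n-1}(1-\zeta)^{n-1}d\zeta}{\int_0^1\zeta^{n-1}(1-\zeta)^{n-1}d\zeta}.
$$
Thus $p_i$ takes one monotone step per sample, in the direction opposite to the bit. Its derivatives of orders $1,\dots,n-1$ are continuous and vanish at the sampling instants. We write $G_i=g(r_i(k))$ for the step size on $[t_{i,k},t_{i,k+1})$. Note that $g(r+1)\le2g(r)$.

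The observer starts from $z_i(0)=0$ and is driven by the follower's own displacement:
$$
\begin{aligned}
z_{i,m}'&=z_{i,m+1}-\binom nm\Phi_m(z_{i,1}+p_i),\qquad m<n,\\
z_{i,n}'&=\kappa(z_i)-\Phi_n(z_{i,1}+p_i).
\end{aligned} \tag{6}
$$

Each $\Phi_j$ is globally Lipschitz and satisfies $|\Phi_j(s)|\le|s|$. A bounded time interval contains finitely many samples. Closed-loop solutions therefore exist for all time in the Carathéodory sense.

**Remark 1.** The steps (5) keep the first-state errors comparatively small throughout the network. As a result, $-p_i$ approximates the part of the scaled tracking error that is not due to probing. This gives (6) a real-valued signal that no sensor supplies. The logarithms slow the observer down at large amplitudes, so that the steps can keep up with it on any graph. •

### 3.3 Convergence Analysis

We first derive the error dynamics. Let $\varepsilon_{i,m}=e_{i,m}/\tau_i^{\,n+1-m}$. Then
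$$
\varepsilon_{i,m}'=\varepsilon_{i,m+1}+\omega_{i,m}\quad(m<n),\qquad 
\varepsilon_{i,n}'=v_i+\omega_{i,n}, \tag{7}
$$
where $\omega_{i,m}=-(n+1-m)\dot\tau_i\varepsilon_{i,m}$, with the extra term $-v_0$ when $m=n$. Hence
$$
|\omega_{i,m}|\le w+\mu_i(t)\|\varepsilon_i\| \tag{8}
$$
with $\mu_i=n|\dot\tau_i|$. The three lemmas below hold under Assumptions 1–3 and use the agent dynamics only through (7)–(8). They will therefore apply to nonlinear agents with a different $\mu_i$.

The first lemma contains everything we need about the network.

**Lemma 1.** There are structural constants $\xi_1,\dots,\xi_N\in(0,1]$, $\delta\in(0,1/6]$ and $S_1$, and a time $T_*$, with the following property. If $S\ge S_1$ and, at an instant $t_{i,k}\ge T_*$,
$$
|\varepsilon_{j,1}|\le\xi_jS\ \text{ for all } j,\qquad \pm\varepsilon_{i,1}\ge(1-\delta)\xi_iS,
$$
then $\sigma_i(k)=\pm1$. For constant periods one can take $T_*=0$.

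**Proof:** Let $d_j$ be the depth of node $j$ in the tree. Put $\varrho=\underline a/(2N\bar a)$ and $\bar\xi_j=1-\varrho^{d_j}$, so that $\bar\xi_0=0$. Keeping only the parent's term in $\sum_j a_{ij}\varrho^{d_j}$ gives
$$
\sum_{j=0}^Na_{ij}(\bar\xi_i-\bar\xi_j)\ge\underline a\varrho^{d_i-1}-N\bar a\varrho^{d_i}\ge\gamma:=\tfrac12\underline a\varrho^N.
$$
Set $\delta=\gamma/(6N\bar a)$, $\underline c=\min_jc_j^n$ and $\xi_j=\underline c\,\bar\xi_j/c_j^n$. Choose $T_*$ so that $(\tau_j/(c_j\tau_1))^n\in[1-\delta,1+\delta]$ for all $j$ and $t\ge T_*$.

Consider the upper sign. Then $e_{i,1}\ge(1-\delta)^2\bar\xi_i\underline cS\tau_1^n$, while $e_{j,1}\le(1+\delta)\bar\xi_j\underline cS\tau_1^n$ for all $j$, including $e_{0,1}=0$. It follows that
$$
y_i\ge(\gamma-3\delta N\bar a)\,\underline cS\tau_1^n=\tfrac12\gamma\underline cS\tau_1^n.
$$
Since $\beta\tau_i^n\le2\beta c_i^n\tau_1^n$, condition (3) gives $\sigma_i(k)=1$ for all large $S$. The lower sign is symmetric. •

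We next remove the probing motion by defining $\chi_{i,m}=\varepsilon_{i,m}-p_i^{(m-1)}$. By (4) and (7),
$$
\chi_{i,m}'=\chi_{i,m+1}+\omega_{i,m}\quad(m<n),\qquad 
\chi_{i,n}'=\kappa(z_i)+\omega_{i,n}. \tag{9}
$$
The innovation in (6) is $z_{i,1}+p_i=z_{i,1}-\chi_{i,1}+\varepsilon_{i,1}$.

For a level $S\ge3$, put $\lambda=(\log S)^{-3}\le1$ and
$$
X_i^S=\Big(\big(\lambda^{1-m}\chi_{i,m}\big)_{m=1}^n,\ \big(\lambda^{1-m}z_{i,m}\big)_{m=1}^n\Big)\in\mathbb R^{2n}.
$$
Let $A$ be the $n\times n$ upper shift matrix, and define
$$
\mathsf b=(0,\dots,0,1)^\top,\quad \mathsf c=(1,0,\dots,0),\quad 
\mathsf k=\Big(\tbinom n0,\dots,\tbinom n{n-1}\Big),\quad 
\mathsf h=\Big(\tbinom n1,\dots,\tbinom nn\Big)^\top,
$$
$$
F=\begin{bmatrix}A&-\mathsf{bk}\\ \mathsf{hc}&A-\mathsf{bk}-\mathsf{hc}\end{bmatrix},\qquad 
\Gamma=\begin{bmatrix}0\\-\mathsf h\end{bmatrix}.
$$
The matrix $F$ is similar to a block triangular matrix with diagonal blocks $A-\mathsf{bk}$ and $A-\mathsf{hc}$. Both blocks have characteristic polynomial $(s+1)^n$. Fix $K_0\ge1$ such that $\|\exp(Fs)\|\le K_0\exp(-s/2)$ for $s\ge0$, and set
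$$
K=2^{n+1}K_0+2,\qquad \eta=\tfrac14\delta\min_j\xi_j,\qquad J=\lceil16/\eta\rceil.
$$

We say that follower $i$ is *$S$-confined* at a given time if
$$
|\varepsilon_{i,1}|\le\xi_iS,\qquad \|X_i^S\|\le KS,\qquad G_i\le S.
$$
We have $p_i=\varepsilon_{i,1}-\chi_{i,1}$ and $|p_i^{(m)}|\le G_i\max_{[0,1]}|\psi^{(m)}|$ for $1\le m\le n$. Confinement therefore implies
$$
\max\{|p_i|,\|z_i\|,G_i\}\le(K+1)S,\qquad 
\max\{\|\varepsilon_i\|,|v_i|\}\le C_nS, \tag{10}
$$
where $C_n$ depends only on $n$. The next lemma shows that, at a large level, the three confinement bounds improve one another.

**Lemma 2.** There is a structural constant $S_*\ge S_1$ with the following property. Let $S\ge S_*$, and let $I=[T,T')$ with $T=t_{i,k_0}\ge T_*$ and $T'\le\infty$. Suppose that throughout $I$:

- follower $i$ runs (4)–(6) and is $S$-confined;
- $|\varepsilon_{j,1}|\le\xi_jS$ for all $j$;
- $\mu_i\le(\log S)^{-3n-1}$.

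Then the following hold on $I$.

(a) $\|X_i^S\|\le K_0\exp(-\lambda(\theta_i-k_0)/2)\|X_i^S(T)\|+(K-1)S$.

(b) $G_i\le\max\{\eta S,2G_i(T)\}$. Once $\theta_i\ge k_0+J$, we have $G_i\le\eta S$.

(c) If $G_i\le\eta S$ throughout $I$, then
$$
|\varepsilon_{i,1}|\le\max\{(1-\delta)\xi_iS,\ |\varepsilon_{i,1}(T)|\}+2\eta S.
$$
The second entry of the maximum can be omitted once $\theta_i\ge k_0+\log^2S$.

**Proof:** All $o(\cdot)$ terms refer to $S\to\infty$ and depend only on structural data.

(a) For $1\le j\le n$ and $0\le m\le n$, we claim that
$$
\sup_{|s|\le(2K+1)\lambda^mS}|\Phi_j(s)-\lambda^js|=o(\lambda^{j+m}S). \tag{11}
$$
If $|s|\le\lambda^{2n+1}S$, both terms are at most $\lambda\cdot\lambda^{j+m}S$ in absolute value. On the rest of the range, $\log(3+|s|)/\log S\to1$ uniformly, so $\Phi_j(s)=\lambda^js(1+o(1))$. This proves (11).

Confinement gives $|z_{i,1}+p_i|\le(2K+1)S$ and $|z_{i,m}|\le K\lambda^{m-1}S$. By (11),
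$$
\begin{aligned}
\Phi_m(z_{i,1}+p_i)&=\lambda^m(z_{i,1}-\chi_{i,1}+\varepsilon_{i,1})+o(\lambda^mS),\\
\Phi_{n+1-m}(z_{i,m})&=\lambda^{n+1-m}z_{i,m}+o(\lambda^nS).
\end{aligned}
$$
By (8) and (10),
$$
|\omega_{i,m}|\le w+C_nS(\log S)^{-3n-1}=o(\lambda^nS). \tag{12}
$$
Substituting these estimates into (6) and (9) yields
$$
(X_i^S)'=\lambda\,(FX_i^S+\Gamma\varepsilon_{i,1}+\Delta),\qquad \sup_I\|\Delta\|=o(S).
$$
Since $\|\Gamma\|\le2^n$, variation of constants bounds the forced response by $2K_0(2^nS+o(S))$. This is at most $(K-1)S$ for large $S$, which proves (a).

For the remaining parts, (9) and (12) give, for large $S$,
$$
|\chi_{i,1}'|\le D:=(K+1)\lambda S.
$$
Within one sampling interval, $\varepsilon_{i,1}=p_i+\chi_{i,1}$ therefore follows the step (5) up to a drift of at most $D$. Because $\lambda=(\log S)^{-3}$, we may assume
$$
D\le\eta S/4,\qquad D(2+\log^2S)\le\eta S. \tag{13}
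$$

(b) Let $k=\lfloor\theta_i\rfloor$ and $r=r_i(k)$, and suppose $g(r)>\eta S$. For large $S$ we then have $r>\log^2(\eta S)$, and hence $r>J$ and $J/\sqrt r\le\log2$. It follows that $g(r-J)\ge g(r)/2$.

If $k\ge k_0+J$, the steps numbered $k-J,\dots,k-1$ have the same direction and have size at least $\eta S/2$. By (13), they move $\varepsilon_{i,1}$ by at least $J\eta S/4\ge4S$. This contradicts $|\varepsilon_{i,1}|\le S$.

Thus $k<k_0+J$. In that case $r_i(k_0)=r-(k-k_0)>r-J$, so $g(r)\le2G_i(T)$. Both claims of (b) follow.

(c) We prove the upper bound, since the lower bound is symmetric. Consider consecutive samples whose bits equal $+1$. Their steps point downward and their counters are distinct. Allowing for an incomplete last step, the net increase of $\varepsilon_{i,1}$ over these samples is at most
$$
D+\sum_{r\ge1}\max\{D-g(r),0\}\le D(1+\log^2S). \tag{14}
$$
Here we used that $g(r)<D\le S$ implies $r<\log^2S$.

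Let $k=\lfloor\theta_i\rfloor$. Suppose that some bit with index in $[k_0,k]$ equals $-1$, and take the last one. At that sample, Lemma 1 gives $\varepsilon_{i,1}<(1-\delta)\xi_iS$. The corresponding step raises $\varepsilon_{i,1}$ by at most $\eta S+D$, and the later steps obey (14). By (13), $\varepsilon_{i,1}\le(1-\delta)\xi_iS+2\eta S$.

If there is no such bit, (14) gives $\varepsilon_{i,1}\le\varepsilon_{i,1}(T)+\eta S$. In this case
$$
\theta_i-k_0<k-k_0+1\le r_i(k)\le\log^2S,
$$
because $G_i\le S$. So this case cannot occur once $\theta_i\ge k_0+\log^2S$. •

We enlarge $S_*$ so that $S_*\ge6$, and so that $4K_0\lambda\le1$ and $2\lambda\le\eta$ for all $S\ge S_*$. The last lemma combines the estimates of the individual followers, which may start at different times.

**Lemma 3.** Let $S\ge S_*$. For each $i$, let $T_i\ge T_*$ be a sampling instant of follower $i$, and suppose that:

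(i) on $[T_i,\infty)$, follower $i$ runs (4)–(6) and $\mu_i\le(\log S)^{-3n-1}$;

(ii) $\|\varepsilon_i\|\le\lambda^nS$ on $[0,T_i]$, and $\max\{|p_i|,\|z_i\|,G_i\}\le\lambda^nS$ at $T_i$.

Then each follower $i$ is $S$-confined on $[T_i,\infty)$. Moreover, after a finite time,
$$
\max\{\|\varepsilon_i\|,|v_i|\}\le C:=C_nS_*\qquad\text{for all } i.
$$

**Proof:** By (ii), at $T_i$ we have $\|X_i^S\|\le2\lambda S$ and $G_i\le\eta S/2$. Also, $|\varepsilon_{i,1}|\le(1-\delta)\xi_iS$ on $[0,T_i]$.

Suppose that some follower $i$ is not $S$-confined at some time $t\ge T_i$. Let $t^*$ be the infimum of such times over all followers. Before $t^*$, we have $|\varepsilon_{j,1}|\le\xi_jS$ for all $j$. For every $i$ with $T_i<t^*$, Lemma 2 therefore gives
$$
\|X_i^S\|\le(K-\tfrac12)S,\qquad G_i\le\eta S,\qquad 
|\varepsilon_{i,1}|\le(1-\tfrac\delta2)\xi_iS \tag{15}
$$
on $[T_i,t^*)$. A follower with $T_i=t^*$ satisfies (15) at $t^*$.

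The signals $X_i^S$ and $\varepsilon_{i,1}$ are continuous. The signal $G_i$ is constant between samples and at most doubles at a sample, and $2\eta<1$. Hence all followers with $T_i\le t^*$ remain confined at $t^*$ and for a positive time afterward. This contradicts the definition of $t^*$ and proves the first claim.

Now suppose that all followers are $S'$-confined from some time on, where $S_*\le S'\le S$. The bound on $\mu_i$ in (i) also holds with $S'$ in place of $S$. Apply Lemma 2(a) and (b), and then apply (c) from a later sampling instant. This shows that (15) eventually holds with $S'$ in place of $S$.

Put $\vartheta=\max\{1-\delta/2,\,1-1/(2K)\}\in(1/2,1)$. Lowering the level increases $\lambda$, so $\|X_i^{\vartheta S'}\|\le\|X_i^{S'}\|$. All followers are thus eventually $\vartheta S'$-confined. After finitely many repetitions the level lies in $[3,S_*)$, and (10) gives the second claim. •

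We can now state the result for linear agents.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that (4)–(6) is applied to (1) with constant periods $\tau_i\in(0,1]$. There is a structural constant $C$ such that, for all initial states and switch-on times, there is a finite time after which
$$
|e_{i,m}(t)|\le C\,\tau_i^{\,n+1-m},\qquad |v_i(t)|\le C,\qquad 1\le i\le N,\ \ 1\le m\le n. \tag{16}
$$
The constant $C$ depends on the periods only through their ratios.

**Proof:** Assumption 3 holds, with $T_*=0$ and $\mu_i=0$. Take $T_i=t_{i,0}$. Since $\lambda^nS\to\infty$ as $S\to\infty$, condition (ii) of Lemma 3 holds for large $S$. That lemma gives (16). •

A standard indistinguishability argument shows that richer samples cannot improve these exponents.

**Theorem 2.** Consider (1) with $w>0$. Take any deterministic causal controller, centralized or not, whose information about the leader consists of its exact state and input at prescribed sampling instants. Let $I_k=(\alpha_k,\alpha_k+h_k)$, with $0\le\alpha_k\to\infty$, be disjoint intervals containing no sampling instant. For every follower $i$ and every $m\le l$, there is a leader trajectory with $u_0\in C^q$ and $|u_0^{(q)}|\le w$ such that
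$$
\sup_{I_k}|e_{i,m}|\ge c(n)\,w\,h_k^{\,n+1-m}
$$
for infinitely many $k$. Here $c(n)>0$ depends only on $n$.

**Proof:** Let $\varphi(s)=s^{n+1}(1-s)^{n+1}$ on $[0,1]$ and $\varphi=0$ elsewhere. Consider the two leaders
$$
x_{0,1}^\pm(t)=\pm\frac{w}{\max|\varphi^{(n)}|}\sum_kh_k^n\,\varphi\Big(\frac{t-\alpha_k}{h_k}\Big).
$$
Both are admissible, and both have zero state and input at every sampling instant. The followers therefore move identically in the two cases.

Set $c(n)=\min_{1\le m\le n}\max|\varphi^{(m-1)}|/\max|\varphi^{(n)}|$. At some point of $I_k$, the $m$th states of the two leaders differ by at least $2c(n)wh_k^{n+1-m}$. For each $k$, one of the two leaders therefore produces the stated error, and one of them does so for infinitely many $k$. •

**Remark 2.** Suppose that Assumption 3 holds and $\dot\tau_1\to0$. For large $t$, the interval $[t,t+\tau_1(t)]$ contains a bounded number of the network's sampling instants. It thus contains a gap of length proportional to $\tau_1(t)$, so the orders in (16) are optimal for the agent states. Theorem 2 also shows that asymptotic tracking of all admissible leaders from prescribed samples requires the sampling gaps to tend to zero. •

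## 4 Sign-Based Tracking with Nonlinear High-Order Dynamics

We now turn to asymptotic tracking for the nonlinear agents of [1], which include (1) as a special case:
$$
\begin{aligned}
\dot x_{i,m}&=x_{i,m+1}+f_m(x_{i,1},\dots,x_{i,m}),\qquad m<l,\\
\dot x_{i,l}&=u_i+f_l(x_{i,1},\dots,x_{i,l}),\qquad i=0,\dots,N.
\end{aligned} \tag{17}
$$

We keep (4)–(6) and let the periods decrease. The loop may be unstable while the periods are still long, so we limit the growth of the controller's memory. Let $\hat t_i(t)\ge0$ be the reading of follower $i$'s own clock. At each sample, after computing $r_i(k)$ and before taking the step, the follower applies the reset rule
$$
\max\{|p_i|,\|z_i\|,g(r_i(k))\}>\exp\big((1+\lfloor\hat t_i\rfloor)^3\big)
\ \Longrightarrow\ (p_i,z_i,r_i(k)):=(0,0,1). \tag{18}
$$
A reset does not alter the states $x_{i,1},\dots,x_{i,n}$. The analysis requires two more assumptions.

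**Assumption 4.** There is an unknown $\rho\ge0$ such that $|f_m(a)-f_m(b)|\le\rho\|a-b\|$ for all $a,b\in\mathbb R^m$ and $m\le l$.

**Assumption 5.** Each $\hat t_i$ is continuous and nondecreasing. As $t\to\infty$,
$$
\hat t_i/t\to\pi_i\in(0,\infty),\qquad t^{9n+3}(\tau_i+|\dot\tau_i|)\to0,\qquad t^{-2}\log\tau_i\to0.
$$

Assumptions 3 and 5 can be met without coordination. For clocks $\hat t_i=\pi_it+\hat t_i(0)$ with arbitrary rates and offsets, one may take $\tau_i=\tau_i^0(1+\hat t_i)^{-(9n+4)}$ with any $\tau_i^0\in(0,1]$. If the rates agree, one may instead take $\tau_i=\exp(-\alpha\hat t_i)$ with any $\alpha>0$.

The following theorem is our main result.

**Theorem 3.** Suppose that Assumptions 1–5 hold and that the controller (4)–(6), (18) is applied to (17) with the measurements (3). Then, for all initial states and switch-on times:

1. Only finitely many resets occur, and $p_i,z_i,r_i,v_i$ are bounded.
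2. The bounds (16), with $\tau_i=\tau_i(t)$, hold after a finite time. The constant $C$ is structural, so it is independent of the nonlinearities and the initial states.

In particular, $x_{i,m}(t)-x_{0,m}(t)\to0$ for all $i$ and $m\le l$. If $q\ge1$, then also $u_i(t)-u_0(t)\to0$.

**Proof:** The nonlinearities add a term $\phi_{i,m}$ to $\dot e_{i,m}$, with $\phi_{i,m}=0$ for $m>l$. Since $\tau_i\le1$,
$$
|\phi_{i,m}|\le\rho\max_{j\le m}|e_{i,j}|\le\rho\,\tau_i^{\,n+1-m}\|\varepsilon_i\|.
$$
Its contribution to $\omega_{i,m}$ is $\tau_i^{m-n}\phi_{i,m}$. Hence (7)–(8) hold with
$$
\mu_i=\rho\tau_i+n|\dot\tau_i|.
$$

For a large integer $M$, let $T_i$ be the first sampling instant of follower $i$ at which $\hat t_i\ge M-1$. Consecutive samples are at most one time unit apart, so $T_i/M\to1/\pi_i$ as $M\to\infty$. Define
$$
B=\exp((M-1)^3),\qquad S=\exp(M^3-M^2).
$$
The threshold in (18) is at most $B$ at samples before $T_i$, and at least $\exp(M^3)$ from $T_i$ on. We check the hypotheses of Lemma 3 for large $M$.

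After each reset test before $T_i$, the quantities $|p_i|$, $\|z_i\|$ and $G_i$ are at most $B$. Apply $|\Phi_j(s)|\le|s|$ and Gronwall's inequality over the next unit of $\theta_i$. This gives a constant $C_n'$, depending only on $n$, such that $|v_i|\le C_n'B$ before $T_i$, and $\max\{|p_i|,\|z_i\|,G_i\}\le C_n'B$ at $T_i$.

The error equation of follower $i$ then gives
$$
\|e_i(t)\|\le\big(\|e_i(0)\|+t(w+C_n'B)\big)\exp((1+\rho)t),\qquad t\le T_i.
$$
These estimates hold whatever the bits and the other followers do. We have $T_i=O(M)$, and Assumption 5 gives $\sup_{[0,T_i]}\log(1/\tau_i)=o(M^2)$. Since $\|\varepsilon_i\|\le\tau_i^{-n}\|e_i\|$, every quantity in condition (ii) of Lemma 3 is at most
$$
B\exp(o(M^2))=\exp\big(M^3-3M^2+o(M^2)\big).
$$
On the other hand, $\lambda^nS\ge M^{-9n}\exp(M^3-M^2)$. Thus (ii) holds for large $M$.

For large $M$, Assumption 5 also gives
$$
\sup_{t\ge T_i}\mu_i(t)\le M^{-9n-3}\le(\log S)^{-3n-1}.
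$$
Fix $M$ so large that these estimates hold and that $S\ge S_*$, $T_i\ge T_*$ and $(K+1)S<\exp(M^3)$.

It remains to exclude resets of follower $i$ at times $t\ge T_i$. Suppose that the earliest such reset, over all followers, occurs at $t^*$. Consider a modified run that agrees with the actual one up to the tests at $t^*$. From then on, each follower $j$ ignores (18) at times $t\ge T_j$, and the bits are any that satisfy (3).

The estimates above apply to this modified run, which therefore satisfies all hypotheses of Lemma 3. By that lemma and (10), the quantity that triggered the reset at $t^*$ is at most $(K+1)S<\exp(M^3)$. This is a contradiction.

Hence follower $i$ never resets from $T_i$ on, and Lemma 3 applies to the actual run. Together with (10), it gives both numbered claims. The limits follow because $\tau_i\to0$, and because $e_{i,l+1}=u_i-u_0$ when $q\ge1$. •

If the sampling rate must stay fixed, the same lemma gives a semiglobal result.

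**Corollary 1.** Suppose that Assumptions 1, 2 and 4 hold. Fix $c_i>0$ with $c_1=1$, and apply (4)–(6) to (17) with constant periods $\tau_i=c_i\tau$ and with $t_{i,0}\le1$. There is $\tau_*>0$, depending only on $\rho$ and the structural data, such that (16) holds after a finite time whenever
$$
\tau\le\tau_*,\qquad \max_i\|e_i(0)\|\le\exp\big(\tau^{-1/(3n+2)}\big).
$$

**Proof:** Take $T_i=t_{i,0}$ and $S=\exp(2\tau^{-1/(3n+2)})$. For small $\tau$, we have $c_i\tau\le1$, $S\ge S_*$ and
$$
\mu_i=\rho c_i\tau\le2^{-3n-1}\tau^{(3n+1)/(3n+2)}=(\log S)^{-3n-1}.
$$
Before $T_i$ we have $v_i=0$, so $\|\varepsilon_i\|\le(c_i\tau)^{-n}(\sqrt S+w)\exp(1+\rho)$ on $[0,T_i]$. For small $\tau$, both this bound and $G_i(T_i)=g(1)$ are at most $\lambda^nS$. Lemma 3 applies. •

**Remark 3.** With $q=1$, Theorem 3 gives the tracking conclusions of Theorems 1 and 2 of [1] for all the plants, leader-connected graphs and leader inputs considered there. The input $u_i$ is then Lipschitz continuous in time. If the clock rates agree, the exponential schedule gives any prescribed exponential convergence rate. •

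**Remark 4.** The followers probe even when their errors are zero, so we claim convergence and boundedness but not Lyapunov stability. We have not optimized the constants or the exponent $9n+3$, and the transients may be very large. For asymptotic tracking, (3) requires the comparator's uncertainty zone to be zero or to shrink like $\tau_i^n$. A fixed zone is covered by Theorem 1, for a suitable $\beta$. •

## 5 Illustrative Example

We examine the example of [1] analytically and report no simulation. It has five followers on a leader-rooted graph, with $l=3$, $f_m=\sum_{k\le m}\cos x_{i,k}$ and $u_0=\sin(0.2\pi t)$.

Theorem 2 of [1] requires, in the notation and Euclidean norms of that paper,
$$
F_6^\top Q_3+Q_3F_6=-\eta_3I,\qquad \sum_{j=1}^l\max_{m\le j}\rho_m<\frac{\eta_3}{2\|Q_3\|_2}.
$$
Here $\rho_m$ is a Lipschitz constant of $f_m$, and $F_6$ is a block companion matrix. Choose a unit vector $x$ annihilated by the last block row of $F_6$. Then $\|F_6x\|_2\le1$, so
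$$
\eta_3=-2x^\top Q_3F_6x\le2\|Q_3\|_2.
$$
The condition therefore forces $\sum_j\max_{m\le j}\rho_m<1$ for every choice of gains. In the example $\rho_1\ge1$, so this sufficient condition does not cover it.

Theorem 3 does cover it. Since $u_0$ is bounded, we can take $q=0$ and $n=3$, which gives $\psi(s)=10s^3-15s^4+6s^5$. With $s=\theta_i-k$, the control is
$$
u_i=-60\,\sigma_i(k)\exp\big(\sqrt{r_i(k)}\big)(1-6s+6s^2)-\Phi_3(z_{i,1})-3\Phi_2(z_{i,2})-3\Phi_1(z_{i,3}).
$$
Under (18) and any schedule satisfying Assumptions 3 and 5, this input is bounded. The three tracking errors are $O(\tau_i^3)$, $O(\tau_i^2)$ and $O(\tau_i)$. The same controller still works if the nonlinearities and $u_0$ are multiplied by arbitrary constants, or if the network is replaced by any leader-rooted digraph.

## 6 Conclusion

We have shown that one sampled sign per follower suffices for global asymptotic tracking by lower-triangular Lipschitz agents. The result requires a fixed leader-rooted spanning tree, a leader input with a bounded derivative of known order, and suitably shrinking sampling periods. It requires no communication and no knowledge of the nonlinearities or the graph. The ultimate errors have the optimal order in the sampling period. Open questions include useful transient bounds, networks without a persistent spanning tree, and sensors that report a separate sign for each edge of a cyclic graph.

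## References

[1] C. Yan, T. Yang and H. Fang. High-order leader-follower tracking control under limited information availability. arXiv:2207.05284, 2022.

[2] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai and H. Haimovich. Exact leader estimation: a new approach for distributed differentiation. *Int. J. Robust Nonlinear Control*, 2025. arXiv:2502.09529.

[3] R. Aldana-López. Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems. arXiv:2609.12250, 2026.

[4] Y. Lv, G. Wen, T. Huang and Z. Duan. Adaptive attack-free protocol for consensus tracking with pure relative output information. *Automatica*, 117, 2020.

[5] A. A. Stoorvogel, A. Saberi and D. Nojavanzadeh. Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances. arXiv:2602.10523, 2026.

[6] J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42, 2006.

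[7] G. Chen, F. L. Lewis and L. Xie. Finite-time distributed consensus via binary control protocols. *Automatica*, 47, 2011.

[8] M. Jafarian and C. De Persis. Formation control using binary information. *Automatica*, 53, 2015. arXiv:1304.4893.

[9] R. Koplon and E. D. Sontag. Linear systems with sign-observations. *SIAM J. Control Optim.*, 31, 1993.

[10] T. Li, M. Fu, L. Xie and J.-F. Zhang. Distributed consensus with limited communication data rate. *IEEE Trans. Automat. Control*, 56, 2011.

[11] M. Ran and L. Xie. Practical output consensus of nonlinear heterogeneous multi-agent systems with limited data rate. arXiv:2104.13179, 2021.

[12] N. S. Jayant. Adaptive delta modulation with a one-bit memory. *Bell Syst. Tech. J.*, 49, 1970.

[13] R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control*, 45, 2000.

[14] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

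[15] C. Qian and W. Lin. Output feedback control of a class of nonlinear systems: a nonseparation principle paradigm. *IEEE Trans. Automat. Control*, 47, 2002.

[16] V. Andrieu, L. Praly and A. Astolfi. Homogeneous approximation, recursive observer design, and output feedback. *SIAM J. Control Optim.*, 47, 2008.

[17] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control*, 76, 2003.
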